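# STABILITY AND BLOW-UP OF KALMAN FILTERS THAT LEARN THEIR PROCESS NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many Kalman filters choose their process noise covariance from the latest innovations. Examples are Jazwinski's adaptive filter of 1969 and the hierarchical Bayesian Kalman (HB-Kalman) filter for sensor networks. We prove stability for filters of this kind with no prior upper or lower bound on the learned covariance. We assume that its condition number is bounded and that the system is *regular*, as is every observable time-invariant or periodic system with non-redundant sensors. If the covariance is raised just enough to explain the current innovation, an error of any size then returns to the noise level within a fixed number of steps. Covariance matching and likelihood maximisation are also stable under these assumptions, in weaker senses.

The HB-Kalman filter violates the assumption on the condition number, and it can blow up. On an observable schedule with two sensors and three components, one jump of size $A\gg\sigma$ causes an error exponential in $A^2/\sigma^2$, where $\sigma^2$ is the noise variance. With two Gaussian sensors, $n$ components and $\sigma\to0$, a 2-sparse jump is amplified by $\exp(\Omega(n^{1/5}))$ with high probability. On regular schedules that use finitely many sensor matrices, any positive relative floor on the learned variances restores a linear error bound.

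***Index Terms***— adaptive Kalman filter, sparse Bayesian learning, input-to-state stability

## 1. INTRODUCTION

A sensor network saves energy by activating few nodes at a time. One sample then no longer determines the sensed signal, so samples must be combined over time. The Kalman filter does this, but it must be told how fast each component moves. That is seldom known, and it can change abruptly.

A natural remedy is to let the filter raise its process noise covariance whenever it is surprised. The idea goes back to Jazwinski [2] and to covariance matching [3]. Karseras, Leung and Dai [1] gave it a sparse form: their HB-Kalman filter learns one variance per component by Sparse Bayesian Learning (SBL). They report successful tracking with fewer sensors than active components. Their theorems, however, concern one noiseless sample and do not cover the recursion.

The difficulty is feedback. The error determines the covariance, which determines the gain and hence the next error. The learned covariance may be zero at one step and arbitrarily large at the next, so the classical stability conditions are unavailable. Clipping the covariance restores them, but reintroduces the parameters that adaptation was meant to remove.

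We show that on regular systems it is enough to control the *shape* of the covariance. If its condition number is bounded, its size can be left to the innovations. Jazwinski's rule then even recovers from arbitrarily large errors in bounded time. The sparse covariances of SBL can instead drive the filter far from a signal that has stopped moving.

Section 2 gives the model, the learning rules and earlier work. Section 3 states the stability guarantees and Section 4 the failure of the unmodified HB-Kalman filter. Section 5 contains the proofs.

## 2. SYSTEM MODEL

The state $x_t\in\mathbb R^n$ and the measurements $y_t\in\mathbb R^m$ satisfy

$$x_t=F_tx_{t-1}+q_t,\qquad y_t=\Phi_tx_t+v_t. \tag{1}$$

The model of [1] has $F_t=I$. We allow unstable or singular $F_t$ and arbitrary disturbances $q_t,v_t$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $d_t=|q_t|+|v_t|$.

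Let $O_{s,t}$ stack the matrices $\Phi_jF_j\cdots F_{s+1}$ for $s\le j\le t$. The system is **$(\kappa,\ell)$-regular** on a time interval if, within that interval:

- $\|F_t\|,\|\Phi_t\|\le\kappa$, and $\Phi_t$ has full row rank;
- $O_{s,s+\ell-1}$ is injective;
- every nonzero singular value of $O_{s,t}$ is at least $1/\kappa$ whenever $0\le t-s<\ell$.

If $(F_t,\Phi_t)$ takes finitely many values, a suitable $\kappa$ always exists. This covers time-invariant systems, periodic systems and schedules drawn from a finite pool of sensors. Only the two rank conditions then remain, and $m=1$ is allowed.

### 2.1. The Kalman filter as a least-squares estimator

Given $\sigma>0$, $\mu_0$, $\Sigma_0\succeq0$ and covariances $Q_t\succeq0$, the filter computes

$$\begin{aligned}
r_t&=y_t-\Phi_tF_t\mu_{t-1}, & P_t&=F_t\Sigma_{t-1}F_t^T+Q_t,\\
S_t&=\sigma^2I+\Phi_tP_t\Phi_t^T, & K_t&=P_t\Phi_t^TS_t^{-1},\\
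\mu_t&=F_t\mu_{t-1}+K_tr_t, & \Sigma_t&=(I-K_t\Phi_t)P_t.
\end{aligned}\tag{2}$$

Put

$$e_t=x_t-\mu_t,\quad e_t^-=x_t-F_t\mu_{t-1},\quad z_t=r_t^TS_t^{-1}r_t,\quad \theta_t=\|Q_t\|.$$

Let $\|u\|_P^2=u^TP^\dagger u$ on the range of $P$, and $\infty$ elsewhere. A path $\xi_a,\dots,\xi_b$ with increments $w_s=\xi_s-F_s\xi_{s-1}$ has cost

$$J_{a,b}=\|\xi_a-F_a\mu_{a-1}\|_{P_a}^2+\sum_{s=a+1}^b\|w_s\|_{Q_s}^2+\sigma^{-2}\sum_{s=a}^b|y_s-\Phi_s\xi_s|^2.$$

We use the following standard facts [4, 5].

**(LS)** The minimiser of $J_{a,b}$ is unique and ends at $\mu_b$. The minimum equals $z_a+\dots+z_b$. The restriction of the minimiser to $[\tau,b]$ minimises $J_{\tau,b}$.

These are algebraic identities, so they hold however the $Q_t$ were chosen.

Classical stability theory treats prescribed, bounded covariances [4, 6]. A recent least-squares analysis removes stabilisability but still takes the covariances as given [7]. Guarantees for adaptive filters confine the adapted quantities to bounded sets [8, 9], estimate constant covariances in a stochastic model [10], or rely on dissipative dynamics [11]. Guarantees for recursive sparse trackers, reviewed in [12], use restricted isometry conditions on individual samples. We know of no earlier stability proof for the unclipped rules below.

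### 2.2. Learning the process noise

Let $G_t\succ0$ be a shape matrix, which may depend on the data.

**R1 (Jazwinski).** Set $Q_t=a_tG_t$, with the smallest $a_t\ge0$ for which $z_t\le m$. For $m=1$ this maximises the likelihood of $r_t$. It is then the single-residual rule of [2] with a positive definite shape.

**R2 (covariance matching).** Set $Q_t=a_tG_t$, with the smallest $a_t\ge0$ for which $\operatorname{tr}S_t$ is at least the mean of $|r_{t-p}|^2,\dots,|r_t|^2$. Here $r_s=0$ for $s\le0$.

**R3 (maximum likelihood).** Let $Q_t$ be any local minimiser of $\log\det S_t+z_t$ over a convex cone of covariances that contains $I$.

**R4 (HB-Kalman [1]).** Set $Q_t=\Gamma_t=\operatorname{diag}(\gamma)$, where $\gamma\ge0$ is obtained by minimising

$$\log\det\Psi+r_t^T\Psi^{-1}r_t,\qquad \Psi=\sigma^2I+\Phi_t\operatorname{diag}(\gamma)\Phi_t^T.$$

We allow any $\gamma$ that meets the first-order conditions

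$$(\phi_i^T\Psi^{-1}r_t)^2\le\phi_i^T\Psi^{-1}\phi_i,\quad\text{with equality if }\gamma_i>0, \tag{3}$$

where $\phi_i$ is column $i$ of $\Phi_t$. Zero columns receive $\gamma_i=0$. Every local or global minimiser satisfies (3), as does every fixed point of the algorithm of Tipping and Faul [13].

## 3. STABLE ADAPTIVE KALMAN FILTERS

Fix $c\ge1$. The assumption on the shape is:

**(A)** $Q_t$ is zero, or positive definite with condition number at most $c$.

The size is tied to the innovations in one of three ways:

**(B1)** $z_t\le c$, and $z_t\ge1/c$ whenever $Q_t\ne0$.

**(B2)** $|r_t|^2\le c\|S_t\|$, and $\theta_t\le c\,(\sigma^2+\max_{t-p\le s\le t}|r_s|^2)$.

**(B3)** $|y_t-\Phi_t\mu_t|\le c\sigma$, and $z_t\ge1/c$ whenever $Q_t\ne0$.

On a regular system and under (A), rules R1, R2 and R3 satisfy (B1), (B2) and (B3) respectively, after enlarging $c$. This is checked in Section 5.3.

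### 3.1. Performance Guarantees

**Theorem 1 (recovery in bounded time).** *There are $N$ and $C$, depending only on $\kappa,\ell,c$, with the following property. Let $t\ge N$. Suppose that on $(t-N,t]$ the system is $(\kappa,\ell)$-regular and (A) and (B1) hold. Then*

$$|e_t|+\|\Sigma_t\|^{1/2}\le C\Big(\sigma+\max_{t-N<s\le t}d_s\Big). \tag{4}$$

Nothing before time $t-N+1$ enters this bound. A wrong initial estimate, an overconfident covariance or a disturbance of any size leaves no trace in it after $N$ steps. The filter achieves this without storing past measurements, and $\sigma$ need not be the true noise level.

**Theorem 2 (exponential forgetting).** *Suppose that the system is $(\kappa,\ell)$-regular and that (A) and (B2) hold at all times. Let $L=2\ell+p$. There are $C$ and $\lambda<1$, depending only on $\kappa,\ell,c,p$, such that for $t\ge L$*

$$|e_t|\le C\Big(\sigma+\max_{s\le t}\lambda^{t-s}d_s+\lambda^t\max_{s\le L}\sqrt{\theta_s}\Big). \tag{5}$$

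**Theorem 3 (likelihood maximisation).** *Suppose that the system is $(\kappa,\ell)$-regular, that (A) and (B3) hold at all times, and that $d_t\le d$. Then $\limsup_t|e_t|\le C\sigma$, where $C$ depends only on $\kappa,\ell,c$ and $d/\sigma$.*

**Corollary 1.**

*(a) Let $(F,\Phi)$ be time-invariant and detectable, with $\Phi$ of full row rank. Under (A) and (B1), $\limsup_t|e_t|\le C(\sigma+\sup_td_t)$, where $C=C(F,\Phi,c)$.*

*(b) Let $F_t=I$, and let the $\Phi_t$ have independent standard Gaussian entries, with $1\le m\le n$. Assume (A) and (B1). For every $\eta>0$ there are $N$ and $C$, depending on $\eta,m,n,c$, such that at each $t\ge N$ the error $|e_t|$ obeys the bound in (4) with probability at least $1-\eta$.*

*(c) Let the system be regular, with finitely many distinct $\Phi_t$, and fix $\varepsilon>0$. The HB-Kalman filter with $Q_t=\Gamma_t+\varepsilon\|\Gamma_t\|I$ satisfies (5), with constants independent of $\sigma$.*

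Detectability is necessary for any filter to keep its error bounded, so it cannot be weakened in (a). Part (b) covers the sensor model of the synthetic experiments in [1], down to one sensor. The shape $G_t$ in R1 may be the floored SBL estimate, or $I$ when that estimate vanishes.

Uniform observability alone cannot replace regularity. Take $n=m=1$, $F_t=1$, $x_t=0$ and rule R1. Let $\Phi_t=1$ at odd times, and let $\Phi_t=1/t$ and $v_t=2\sigma$ at even times. Since $|y_t-\Phi_t\mu_t|=\sigma^2|r_t|/S_t\le\sigma$, we get $|e_t|\ge\sigma t$ at even times.

## 4. BLOW-UP OF THE HB-KALMAN FILTER

Local minima of the SBL cost are attained with at most $m$ active variances [14]. A precise measurement removes $m$ directions of uncertainty. The filter can therefore explain the innovation with the wrong components and finish the step certain of its answer.

Throughout this section $F_t=I$ and the initial state is known: $\mu_0=x_0$ and $\Sigma_0=0$. The signal jumps once, by $q_1$, and then stays constant. The following result serves as a benchmark.

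**Proposition 1.** *If $v_t=0$ and $Q_t=\theta_tI$, then $|e_t|\le|q_1|$ for all $t$, all sensor matrices and all choices of $\theta_t\ge0$.*

### 4.1. A periodic schedule

Choose unit vectors $g_2,g_3,g_4\in\mathbb R^2$ with $2g_2+3g_3+4g_4=0$. They are the side directions of a triangle. Let

$$k_0=(3,4,2),\qquad k_1=(2,3,4),\qquad k_2=(4,2,3),$$

continued with period three. Let column $i$ of $\Phi_t$ be $g_{k_{t,i}}$. The kernel of $\Phi_t$ is spanned by $k_t$, so the schedule is regular with $\ell=2$.

**Theorem 4.** *There is an absolute constant $c_0>0$ with the following property. On this schedule, let $q_1=Ak_0$ with $A\ge\sigma/c_0$, and let $|v_t|\le\sigma$. For every choice of solutions of (3), the HB-Kalman filter has*

$$|e_t|\ge A\,(4/3)^t\qquad\text{for }1\le t\le c_0A^2/\sigma^2.$$

By Corollary 1(c), any relative floor gives a linear bound on the same schedule.

### 4.2. Gaussian sensors

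**Theorem 5.** *Let $m=2$, let the $\Phi_t$ have independent standard Gaussian entries, and let $v_t=0$. Let $q_1$ have exactly two nonzero entries, of equal size, and put $T=\lfloor n^{1/5}\rfloor$. With probability $1-O(n^{-1/10})$, for every choice of solutions of (3), the HB-Kalman filter has*

$$\liminf_{\sigma\to0}|e_T|\ge e^{T/5}|q_1|.$$

Neither theorem contradicts the single-sample guarantee of [1], whose coherence condition fails here. They show that a jump which is not recovered at once can be amplified by the later measurements.

## 5. PROOFS

In Sections 5.1 and 5.2 the system is regular from time 1, and (A) holds. A *window* consists of $\ell$ consecutive times. The number $d$ bounds $d_s$ over the times under discussion, and $D=\sigma+d$. Constants $C$ depend only on $\kappa,\ell,c,p$ unless stated otherwise.

Regularity implies that every path on a window satisfies

$$\max_s|\xi_s|\le C\big(\max_s|\Phi_s\xi_s|+\max_s|w_s|\big). \tag{6}$$

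### 5.1. Three lemmas

The first lemma is the key step: the gain is bounded however the sizes of the $Q_s$ vary. It resembles the bound on scaled pseudoinverses of Dikin, Stewart and Todd (see [16]), but allows an arbitrary prior covariance.

**Lemma 1.** *For $t\ge\ell$, $\|K_t\|\le C$ and $\|\Sigma_t\|\le C(\sigma^2+\max_{t-\ell<s\le t}\theta_s)$.*

*Proof.* Let $a=t-\ell+1$. Apply (LS) on $[a,t]$ with predicted mean zero and data $(0,\dots,0,y)$. The minimiser $\xi$ ends at $K_ty$. The zero path costs $|y|^2/\sigma^2$, so $|\Phi_s\xi_s|\le2|y|$ for all $s$.

We prove $|w_s|\le C|y|$ by backward induction on $s=t,\dots,a+1$. The bounds on the later increments give $|O_{s,t}\xi_s|\le C|y|$. Let $u$ be the orthogonal projection of $\xi_s$ onto the row space of $O_{s,t}$. By regularity, $|u|\le C|y|$.

If $Q_s=0$, then $w_s=0$. Otherwise, consider the path that is zero before $s$, jumps to $u$ at $s$, and then uses the increments $w_{s+1},\dots,w_t$. It costs nothing before $s$, and from $s$ onwards it has the same outputs as $\xi$. Optimality gives $\|w_s\|_{Q_s}\le\|u\|_{Q_s}$. The size of $Q_s$ cancels, and (A) yields $|w_s|\le\sqrt c\,|u|$. This completes the induction, and (6) gives $|K_ty|\le C|y|$.

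For the second bound, $\Sigma_t$ is the least error covariance in the Gaussian model with the given sequence $Q_s$. Compare with the estimate $F_t\cdots F_{a+1}O_{a,t}^\dagger(y_a,\dots,y_t)$. Its error is a linear combination of the noises in the window, with bounded coefficients. ∎

Lemma 1 has three consequences:

$$|e_t|\le C(|e_{t-1}|+d_t)\qquad(t\ge\ell), \tag{7}$$

$$\|S_t\|\le C\big(\sigma^2+\max_{t-\ell\le s\le t}\theta_s\big)\qquad(t>\ell), \tag{8}$$

$$|e_t|\le C\big(d+\max_{t-\ell<s\le t}|r_s|\big)\qquad(t\ge2\ell). \tag{9}$$

For (9), apply (6) to the path $e_s^-$. Its outputs are $r_s-v_s$, its increments are $q_s-F_sK_{s-1}r_{s-1}$, and $e_t=e_t^--K_tr_t$.

Full row rank and (A) also give

$$S_t\succeq\frac{\theta_t}{c\kappa^2}I. \tag{10}$$

**Lemma 2.** *Suppose that $z_s\le Z$ on a window $[a,b]$, and let $\tau$ maximise $\theta_s$ there. Then $|e_b|\le C(D+\sqrt{\theta_\tau})$. If $\theta_\tau\ge D^2$, then also $\|e_\tau^-\|_{P_\tau}^2\le C$. Here $C$ depends on $Z$ as well.*

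*Proof.* The minimiser $\xi$ of $J_{a,b}$ costs at most $\ell Z$. Hence $|w_s|\le C\sqrt{\theta_\tau}$ and $|y_s-\Phi_s\xi_s|\le C\sigma$. Applying (6) to $x-\xi$ gives $|x_s-\xi_s|\le C(D+\sqrt{\theta_\tau})$ on the window. At $s=b$ this is the first claim.

For the second, write $e_\tau^-=(x_\tau-\xi_\tau)+(\xi_\tau-F_\tau\mu_{\tau-1})$. The first term has bounded $P_\tau$-norm because $P_\tau\succeq(\theta_\tau/c)I$. By (LS), the second has squared $P_\tau$-norm at most $\ell Z$. ∎

**Lemma 3.** *Let $\tau\ge\ell$ and $\|e_\tau^-\|_{P_\tau}^2\le V$.*

*(i) For $s\ge\tau$ one can write $r_s=\rho_s+h_s$, where $\sum_s\rho_s^TS_s^{-1}\rho_s\le V$ and $|h_s|\le C^{s-\tau+1}d$.*

*(ii) Suppose also that $z_s\ge1/c$ whenever $Q_s\ne0$. Among the $2\ell(\lfloor4cV\rfloor+1)$ times after $\tau$, there are $2\ell$ consecutive times at which $\theta_s\le C(V)d^2$.*

*Proof.* Freeze the realised covariances and gains. Let $\rho_s$ be the innovations that they would produce if $v_s=0$ for $s\ge\tau$ and $q_s=0$ for $s>\tau$. The path that starts at $x_\tau$ and has zero increments fits those data at cost at most $V$. So (LS) bounds the sum. The remainder $h_s$ is the response to the omitted disturbances of a linear recursion whose coefficients are bounded by Lemma 1. This proves (i).

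On the interval in (ii) we have $|h_s|\le Bd$, with $B=B(V)$. Call $s$ *large* if $\theta_s>4c^2\kappa^2B^2d^2$. At a large time, (10) gives $h_s^TS_s^{-1}h_s\le1/(4c)$, while $z_s\ge1/c$. The triangle inequality gives $\rho_s^TS_s^{-1}\rho_s\ge1/(4c)$. There are thus at most $\lfloor4cV\rfloor$ large times, and one of the blocks of length $2\ell$ contains none. ∎

### 5.2. Stability

*Proof of Theorem 1.* Shift time so that the interval starts at 1. Apply Lemma 2 with $Z=c$ to the window $[\ell,2\ell-1]$. If $\theta_\tau<D^2$, the error at the end of this window is at most $CD$.

Otherwise, Lemma 3(ii) applies with a constant $V$. Within a bounded time it supplies a window on which $\theta_s\le Cd^2$. By Lemma 2, the error at the end of that window is at most $CD$.

In both cases $|e_b|\le CD$ at some time $b\in[\ell,N_0]$, where $N_0$ depends only on $\kappa,\ell,c$. Put $N=N_0+\ell$. By (7), $|e_s|\le CD$ for $N_0\le s\le N$. Conditions (B1) and (10) imply

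$$\theta_s\le c^2\kappa^2|r_s|^2. \tag{11}$$

Hence $\theta_s\le CD^2$ on $(N_0,N]$, and Lemma 1 bounds $\Sigma_N$. ∎

*Proof of Theorem 2.* For $t\ge L$ put $b_t=\sigma+\max_{t-L<s\le t}\sqrt{\theta_s}$. From (B2), (8) and (9),

$$\|S_t\|\le Cb_t^2,\qquad |e_t|\le C(b_t+d),\qquad b_{t+1}\le C(b_t+d). \tag{12}$$

The last bound uses $|r_{t+1}|\le C(|e_t|+d)$, and $|r_s|\le Cb_t$ for $t-p<s\le t$.

We claim that there is a constant $N$ such that every $t\ge L$ has a successor $t'\in(t,t+N]$ with

$$b_{t'}\le b_t/2+CD, \tag{13}$$

where $d$ is taken over $(t-\ell,t+N]$. If $b_t\le D$, take $t'=t+1$. If $\sqrt{\theta_s}\le b_t/2$ throughout $(t,t+L]$, take $t'=t+L$.

In the remaining case, $b_t>D$ and $\sqrt{\theta_\tau}>b_t/2$ for some $\tau\in(t,t+L]$. By (12), $|e_\tau^-|\le Cb_t$, so $\|e_\tau^-\|_{P_\tau}^2\le V$ for a constant $V$. Apply Lemma 3(i) to $J$ consecutive blocks of length $L+p$ after $\tau$. On them $|h_s|\le B_Jd$ for a constant $B_J\ge1$.

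Call a block $(u,u+L+p]$ *good* if $\rho_s^TS_s^{-1}\rho_s\le\eta$ throughout. On a good block, (12) gives

$$|r_s|\le C\sqrt\eta\,(b_u+d)+B_Jd.$$

Apply (B2) at the last $L$ times of the block. For a sufficiently small constant $\eta$, independent of $J$, this gives $b_{u+L+p}\le b_u/2+CB_JD$.

At most $V/\eta$ blocks are not good. On those, $b_{u+L+p}\le C_1(b_u+d)$ with $C_1\ge1$. After the $J$ blocks, $b$ is therefore at most

$$(2C_1)^{V/\eta}\,2^{-J}b_\tau+C(J)D.$$

Since $b_\tau\le Cb_t$, a sufficiently large constant $J$ proves (13).

Iterate (13) from time $L$ until fewer than $N$ steps remain before $t$, and cover the rest by (12). Summing the geometric series gives (5) with $\lambda=2^{-1/(2N)}$. ∎

*Proof of Theorem 3.* Rescale so that $\sigma=1$, and let constants depend on $d$. Since $y_t-\Phi_t\mu_t=S_t^{-1}r_t$, (B3) gives $|r_t|\le c\|S_t\|$. By (8) and (9):

(∗) If $\theta_s\le\Theta$ at $2\ell$ consecutive times, the error at the last of them is at most $C(1+\Theta)$.

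We show that after any time $t_0\ge2\ell$, the error returns below a constant $C_*$, with a delay bounded by a nondecreasing function of $|e_{t_0}|$. After the first return the delays are then bounded, and (7) controls the error between returns.

Call $s$ *active* if $\theta_s\ge1$. As soon as $2\ell$ consecutive inactive times occur, (∗) gives a return. Suppose this has not happened by time $t\ge t_0+2\ell$. The first active time $\tau>t_0$ is at most $t_0+2\ell$, and

$$V:=\|e_\tau^-\|_{P_\tau}^2\le C(1+|e_{t_0}|)^2.$$

Consider the path that equals $x_s$ at active times and has zero increments otherwise. Its residuals are bounded. Its nonzero increments are bounded and occur where $Q_s\succeq I/c$. By (LS),

$$\sum_{s=\tau}^tz_s\le V+C(t-\tau+1).$$

So $z_s\le C$ throughout one of the first $\lceil V\rceil+1$ disjoint windows starting at $\tau$. On that window, Lemma 2 gives either a return or a time $\tau'$ with $\|e_{\tau'}^-\|_{P_{\tau'}}^2\le C$. In the latter case, Lemma 3(ii) and (∗) give a return within a bounded further time. ∎

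### 5.3. The learning rules and Corollary 1

Under R1, $z_t$ is continuous in $a_t$ and tends to zero as $a_t\to\infty$. So $z_t=m$ whenever $a_t>0$, which gives (B1).

Under R2, $|r_t|^2\le(p+1)m\|S_t\|$. If $a_t>0$, then $\operatorname{tr}S_t$ equals the mean in the rule, and (10) gives the rest of (B2).

Under R3, the derivative in the direction $I$ is nonnegative. Dropping the time index, this says

$$|\Phi^TS^{-1}r|^2\le\operatorname{tr}(\Phi^TS^{-1}\Phi)\le m\kappa^2/\sigma^2.$$

Hence $|y-\Phi\mu|=\sigma^2|S^{-1}r|\le\sqrt m\,\kappa^2\sigma$. If $Q\ne0$, the derivative in the direction $Q$ vanishes. With $H=\Phi Q\Phi^T$ this gives

$$\operatorname{tr}(S^{-1}H)=r^TS^{-1}HS^{-1}r\le z\operatorname{tr}(S^{-1}H).$$

So $z\ge1$, and (B3) holds.

Under R4, put $u=\Psi^{-1}r$. By (3), $|\Phi^Tu|^2\le\|\Phi\|_F^2/\sigma^2$ and $\sum_i\gamma_i(\phi_i^Tu)^2=\operatorname{tr}(\Psi^{-1}\Phi\Gamma\Phi^T)\le m$. Therefore

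$$r^T\Psi^{-1}r=\sigma^2|u|^2+\sum_i\gamma_i(\phi_i^Tu)^2\le c_\Phi:=m+\frac{\|\Phi\|_F^2}{s_{\min}(\Phi)^2}. \tag{14}$$

*Proof of Corollary 1(a).* Split the state orthogonally into observable and unobservable parts. The observable block of (2) is the Kalman filter of the observable subsystem, with the same $r_t$ and $S_t$. It satisfies (A) and (B1). By Theorem 1, its error and $r_t$ are eventually $O(D)$. By (11), $\theta_t$ is eventually $O(D^2)$.

Comparison with a fixed stabilising gain now gives $\limsup\|P_t\|\le CD^2$. Since $K_tS_tK_t^T\preceq P_t$, we have $|K_tr_t|^2\le z_t\|P_t\|$. The unobservable error thus follows a stable linear recursion whose input is eventually $O(D)$. ∎

*Proof of (b).* Let $\ell=\lceil n/m\rceil$. Choose a schedule of period $\ell$ for which every $O_{s,t}$ with $t-s<\ell$ has maximal rank. Its small perturbations are regular with a common $\kappa_0$. A Gaussian block of the length required by Theorem 1 for $\kappa_0$ is therefore regular with positive probability.

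For large $N$, the interval $(t-N,t]$ contains such a block with probability at least $1-\eta/2$. For large $\kappa_1$, the whole interval is $(\kappa_1,\ell)$-regular with probability at least $1-\eta/2$. Apply Theorem 1 at the end of the block, and (7) afterwards. ∎

*Proof of (c).* Condition (A) holds with $c=1+1/\varepsilon$. Since $S_t\succeq\Psi$, (14) gives the first half of (B2).

For a matrix $W$ of full row rank, $\|\Lambda W^T(W\Lambda W^T)^{-1}\|$ is bounded over all positive diagonal $\Lambda$ [16]. Take $W=[\Phi\ \ I]$ and $\Lambda=\operatorname{diag}(\gamma,\sigma^2I)$, passing to the limit for zero entries. It follows that $\hat x=\Gamma\Phi^T\Psi^{-1}r$ satisfies $|\hat x|\le C|r|$, uniformly over the finitely many $\Phi$.

For the largest $\gamma_i$, if it is positive, (3) gives

$$\hat x_i^2=\gamma_i^2\,\phi_i^T\Psi^{-1}\phi_i\ge\frac{\gamma_i^2|\phi_i|^2}{\sigma^2+\kappa^2\gamma_i}.$$

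Hence $\|\Gamma\|\le C(\sigma^2+|r|^2)$, and Theorem 2 applies with $p=0$. ∎

### 5.4. Blow-up

Here we regard the jump as an initial error and write $e_0=q_1$.

*Proof of Proposition 1.* In the variables $\delta_s=x_1-\xi_s$, with $\delta_0=q_1$, the cost is

$$J_{1,t}=\sum_{s=1}^t\big(\|\delta_s-\delta_{s-1}\|_{\theta_sI}^2+\sigma^{-2}|\Phi_s\delta_s|^2\big).$$

Radial projection onto the ball of radius $|q_1|$ fixes $\delta_0$ and increases no term. The unique minimiser therefore lies in this ball, and it ends at $e_t$. ∎

For $m=2$ we can describe all solutions of (3). The corresponding geometry of noiseless local minima was studied by Wipf and Rao [15]. The lines spanned by the columns cut the plane into double cones. The *neighbours* of $r$ are the two columns that bound the double cone containing $r$.

**Lemma 4.** *Let $\Phi\in\mathbb R^{2\times n}$, $n\ge2$, have pairwise independent columns. Let $\Delta$ be the distance from $r$ to the union of their lines. There are $M,c'>0$, depending on $\Phi$, such that the following holds when $\Delta\ge M\sigma$. Every solution of (3) is supported exactly on the neighbours of $r$, and $\Psi\succeq c'\Delta^2I$.*

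*Proof.* If at most one column is active, take a unit vector $u$ orthogonal to it, or to any column if none is active. By (14), $\Delta^2\le(u^Tr)^2\le c_\Phi\,u^T\Psi u=c_\Phi\sigma^2$. This is impossible for large $M$.

The quadratic form $H=\Psi^{-1}-\Psi^{-1}rr^T\Psi^{-1}$ is nonzero, since $\Psi^{-1}$ has rank two. It therefore vanishes on at most two lines. By (3), exactly two columns are active.

Use these columns as a basis. Then $r=(x_1,x_2)$ with $|x_i|\ge\Delta/\|\Phi\|$, and $\Psi=\operatorname{diag}(\gamma_1,\gamma_2)+O(\sigma^2)$. By (14), $x_i^2\le c_\Phi\Psi_{ii}$. So $\gamma_i\ge x_i^2/(2c_\Phi)$ for large $M$, which gives the lower bound on $\Psi$.

In this basis $H$ has zero diagonal. Let $\beta$ be its off-diagonal entry. The off-diagonal entry of $\Psi H\Psi=\Psi-rr^T$ reads

$$\beta(\Psi_{11}\Psi_{22}+\Psi_{12}^2)=\Psi_{12}-x_1x_2.$$

For large $M$, the signs of $\beta$ and $x_1x_2$ are thus opposite. Any other column $(u_1,u_2)$ satisfies $2\beta u_1u_2\ge0$ by (3). It therefore lies outside the double cone containing $r$. ∎

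*Proof of Theorem 4.* Let $j=j(t)$ be the index with $k_{t-1,j}=4$ and $k_{t,j}=3$. The other two columns of $\Phi_t$ are independent. Hence, for every $e\in\mathbb R^3$,

$$|e-(e_j/3)k_t|\le C|\Phi_te|. \tag{15}$$

Put $s_t=e_{t,j}/3$ and $b_t=(\Sigma_t)_{jj}^{1/2}/3$, with $s_0=A$ and $b_0=0$. We always have $\Phi_t\Sigma_t\Phi_t^T\preceq\sigma^2I$. Applying (15) to a random vector with covariance $\Sigma_t$ gives

$$(\Sigma_t)_{ii}^{1/2}\le k_{t,i}b_t+C_0\sigma. \tag{16}$$

We prove by induction, for $t\le c_0A^2/\sigma^2$, that

$$s_t\ge\tfrac A2(4/3)^t,\qquad |e_t-s_tk_t|\le C\sigma,\qquad b_t\le C_0\sigma\big((4/3)^t-1\big).$$

Assume this at time $t-1$. Then

$$r_t=s_{t-1}\Phi_t\big(k_{t-1}-\tfrac43k_t\big)+O(\sigma)=s_{t-1}\big(\tfrac13g_2-\tfrac{10}3g_4\big)+O(\sigma).$$

The two coefficients have opposite signs, whereas those of $g_3=-(2g_2+4g_4)/3$ have equal signs. For large $A/\sigma$, the neighbours of $r_t$ are therefore $g_2$ and $g_4$, and $\Delta$ is comparable to $s_{t-1}$. Lemma 4 gives $\gamma_j=0$ and $|S_t^{-1}r_t|\le C/s_{t-1}$.

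It follows that $|\Phi_te_t|=|\sigma^2S_t^{-1}r_t-v_t|\le2\sigma$, and (15) gives the second assertion. Since $\gamma_j=0$, we have $(\Sigma_t)_{jj}\le(\Sigma_{t-1})_{jj}$. By (16), $3b_t\le4b_{t-1}+C_0\sigma$, which gives the third.

Row $j$ of $P_t$ equals row $j$ of $\Sigma_{t-1}$. Hence

$$3s_t=e_{t-1,j}-(\Sigma_{t-1}\Phi_t^TS_t^{-1}r_t)_j\ge4s_{t-1}-C\sigma-C\|\Sigma_{t-1}\|/s_{t-1}.$$

Here $\|\Sigma_{t-1}\|\le C\sigma^2(4/3)^{2t}$ by (16). Multiplying by $(3/4)^t/3$ and summing over the steps so far gives

$$(3/4)^ts_t\ge A-C\sigma-Ct\sigma^2/A\ge A/2,$$

provided $c_0$ is small. This closes the induction. Finally, $|e_t|\ge3s_t$. ∎

*Proof of Theorem 5.* We first identify the limit $\sigma\to0$ for fixed sensors. Suppose that $\Sigma_{t-1}=O(\sigma^2)$ and $e_{t-1}\to e$, where $r=\Phi_te$ lies on no column line. Let $K^0$ map a vector to its expansion in the two neighbours of $r$.

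By Lemma 4, $(I-K^0\Phi_t)\Gamma_t=0$ for small $\sigma$, and $S_t$ is bounded below. Therefore

$$K_t-K^0=\big[(I-K^0\Phi_t)\Sigma_{t-1}\Phi_t^T-\sigma^2K^0\big]S_t^{-1}=O(\sigma^2).$$

Comparison with the gain $K^0$ also gives $\Sigma_t=O(\sigma^2)$. The limiting recursion is thus $e'=e-\hat x$, where $\hat x=K^0r$.

Let $n$ be large, and put $\alpha=n^{-9/10}$, $L=n^{3/20}$ and $\delta=1/(2L^2)$. Call $e\ne0$ *spread* if deleting any one entry leaves norm at least $\delta|e|$. The initial error is spread. Condition on a spread error whose support $U$ has at most $2T+2$ elements.

For $i\in U$, given $\phi_i$, the component of $r$ orthogonal to $\phi_i$ is a centred Gaussian with standard deviation at least $\delta|e|$. It is conditionally independent of the parallel component, whose expected absolute value is at most $\sqrt2|e|$. So the lines of $\phi_i$ and $r$ are within angle $\alpha$ with probability at most $C\alpha/\delta$.

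The columns outside $U$ are independent of $r$ and have uniform directions. Let $\phi_+$ and $\phi_-$ be the nearest ones on the two sides of the line of $r$, at angles $\alpha_+$ and $\alpha_-$. Both angles are at most $\alpha$, except with probability $2e^{-n\alpha/(2\pi)}$.

The variables $|r|^2/|e|^2$, $|\phi_+|^2$ and $|\phi_-|^2$ are independent and $\chi_2^2$-distributed. Put

$$W=\frac{|r|^2/|e|^2}{|\phi_+|^2+|\phi_-|^2},\qquad\text{so that}\quad\Pr(W>w)=(1+w)^{-2}.$$

Except with probability $4L^{-2}$, we have $W\ge L^{-2}$ and $|r|/|\phi_\pm|\le L|e|$.

Outside these exceptional events, $\phi_\pm$ are the neighbours of $r$, so $\hat x$ and $e$ have disjoint supports. Cauchy–Schwarz gives $|\hat x|^2\ge W|e|^2$, whence

$$|e'|^2\ge(1+W)|e|^2.$$

The sine rule gives

$$|\hat x_\pm|=\frac{|r|\sin\alpha_\mp}{|\phi_\pm|\sin(\alpha_++\alpha_-)}\le L|e|,$$

so $|e'|\le2L|e|$. Deleting one entry of $e'$ leaves norm at least $\min(|e|,|\hat x|)\ge|e|/L$. Thus $e'$ is spread, and its support has grown by two.

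Over $T$ steps, the exceptional events have total probability

$$O\big(T^2\alpha/\delta+TL^{-2}+Te^{-n\alpha/(2\pi)}\big)=O(n^{-1/10}).$$

The conditional law of $W$ does not depend on the past. Continuing with independent copies after a failure, we may take $W_1,\dots,W_T$ to be independent. Each $\log(1+W_t)$ is exponentially distributed with mean $1/2$. By Chebyshev's inequality, their sum is at least $2T/5$ with probability $1-O(1/T)$. ∎

## 6. CONCLUSIONS

On a regular system, a Kalman filter can safely learn the size of its process noise from its own innovations, provided the covariance stays well conditioned. Jazwinski's rule then recovers from any error in bounded time. The sparse covariances of the HB-Kalman filter can instead cause exponential error growth. A relative floor prevents this on regular schedules with finitely many sensor matrices.

The constants in our stability bounds are large, and the bounds do not show that a sparse shape lowers the error. The dependence on $d/\sigma$ in Theorem 3 is not shown to be linear. Blow-up with Gaussian sensors is proved only for $m=2$ and $\sigma\to0$.
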